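# A Short Proof of the Gaussian Approximation of the Sliced-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the Sliced-Wasserstein distance (SW) between two distributions can be approximated by the Wasserstein distance between two univariate Gaussians. Nadjahi, Durmus, Jacob, Badeau and Şimşekli bounded the error by invoking a conditional central limit theorem of Reeves, whose proof is information-theoretic. We give an elementary proof of their bound that includes the central limit theorem it needs. It consists of one explicit coupling, one variance computation and one integral. It requires only second moments, gives the constant $3\sqrt2$, and shows that one of the three terms in the original bound can be dropped. A variant of the coupling improves the rate under weak dependence from $d^{-1/8}$ to $(\log d/d)^{1/2}$, which is optimal up to the logarithm.

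## 1 Introduction

The Sliced-Wasserstein distance [1] compares two probability measures on $\mathbb R^d$ by averaging the transport cost between their one-dimensional projections. Under mild conditions, most projections of a high-dimensional distribution are nearly Gaussian [2, 3]. Nadjahi et al. [4] turned this fact into a closed-form approximation of SW, and their main result [4, Theorem 1] bounds its error for every pair of measures with finite second moments.

The difficulty of that theorem lies in a bound of Reeves [5, Theorem 1], which [4] quotes and which later work on generalized sliced distances also relies on [6]. Reeves adds Gaussian noise to the projection and estimates a relative entropy. This takes an integral-moment inequality for mutual information, moment estimates for the variance of a conditional density, and a conditioning argument to control the tails. Talagrand's transportation inequality and a choice of noise level then give the Wasserstein bound. We know of no other earlier proof. Related quantitative results concern weaker metrics: the bounded-Lipschitz distance in [7], and $\mathbf W_1$ in [8] and, for log-concave measures, in [9].

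In this paper, we prove [4, Theorem 1] without using any result of [4] or [5]. After normalizing the random vector, we clip it to the unit ball and add to its projection just enough independent noise to bring the variance up to one. The resulting variable is *exactly* standard Gaussian, and clipping can only decrease the absolute value of inner products. The variance of its conditional distribution function is therefore an average of covariances of bivariate Gaussian indicators, for which there is a classical formula. Integrating over the real line finishes the proof. No entropy or functional inequality appears, and there is no parameter to optimize.

Apart from this coupling, which we have not seen used for this problem, the ingredients are known. Computing a conditional variance from two independent copies goes back to Hoeffding [10] and is used for projections in [3, 5, 11]. Adding Gaussian noise, of constant variance, is the first step in [5]. Controlling the empirical distribution function of correlated normal variables by their average correlation is the subject of [12]. The passage from distribution functions to $\mathbf W_2$ is Ebralidze's inequality [13], applied to empirical measures in [14], and the covariance formula is Plackett's [15]. We prove these last two facts in Appendix A. The complete proof of the main theorem consists of Appendices A, B.1 and B.2.

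## 2 Background

We write $\mathcal P_2(\mathbb R^d)$ for the probability measures on $\mathbb R^d$ with finite second moment. The standard Gaussian law on $\mathbb R$ is $\mathrm N$, with distribution function $\Phi$ and density $\varphi$. We set $\gamma_d=\mathrm N(0,d^{-1}\mathbf I_d)$.

### 2.1 Transport distances

The Wasserstein distance $\mathbf W_2(P,Q)$ is the infimum of $\mathbb E^{1/2}[(S-T)^2]$ over all pairs with $S\sim P$ and $T\sim Q$. It is a metric on $\mathcal P_2(\mathbb R)$, and $\mathbf W_2\{\mathrm N(0,s^2),\mathrm N(0,t^2)\}=|s-t|$ for $s,t\ge0$. Let $\theta^\star_\sharp\mu$ be the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$, and let $\sigma$ be the uniform law on the unit sphere. Then
$$
\mathbf{SW}_2^2(\mu,\nu)=\int_{\mathbb S^{d-1}}\mathbf W_2^2(\theta^\star_\sharp\mu,\theta^\star_\sharp\nu)\,\mathrm d\sigma(\theta).
$$

### 2.2 Gaussian limits of random projections

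For $\mu\in\mathcal P_2(\mathbb R^d)$ and independent $V,V'\sim\mu$, define
$$
\mathtt m_2(\mu)=\mathbb E\|V\|^2,\qquad
\alpha(\mu)=\mathbb E\big|\|V\|^2-\mathtt m_2(\mu)\big|,\qquad
\beta_q(\mu)=\mathbb E^{1/q}|\langle V,V'\rangle|^q .
$$
The projections of $\mu$ are compared with $\mathrm N_\mu=\mathrm N(0,d^{-1}\mathtt m_2(\mu))$ through
$$
D(\mu)^2=\int_{\mathbb R^d}\mathbf W_2^2(\theta^\star_\sharp\mu,\mathrm N_\mu)\,\mathrm d\gamma_d(\theta).
$$
For one-dimensional projections, Reeves' theorem states that $D(\mu)^2\le40\,\Xi_d(\mu)$, where
$$
\Xi_d(\mu)=d^{-1}\big\{\alpha(\mu)+(\mathtt m_2(\mu)\beta_1(\mu))^{1/2}+\mathtt m_2(\mu)^{1/5}\beta_2(\mu)^{4/5}\big\}.
$$
We recall it only for comparison. Our bounds involve the smaller quantity
$$
\Xi_d^\circ(\mu)=d^{-1}\big\{\alpha(\mu)+(\mathtt m_2(\mu)\beta_1(\mu))^{1/2}\big\}.
$$

## 3 Approximation of the Sliced-Wasserstein distance based on a Gaussian coupling

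We first bound $D(\mu)$, then deduce the error bound for SW, and finally specialize to weakly dependent coordinates. The proofs are in Appendix B.

### 3.1 Projections along Gaussian directions

Let $X$ be a random vector with $\mathbb E\|X\|^2=1$. Let $G\sim\mathrm N(0,\mathbf I_d)$ and $\varepsilon\sim\mathrm N$, with $X,G,\varepsilon$ independent. We couple the projection $\langle G,X\rangle$ with
$$
Z=\langle G,Y\rangle+\sqrt{1-\|Y\|^2}\;\varepsilon,\qquad\text{where}\quad Y=\frac{X}{\max(1,\|X\|)}. \tag{1}
$$
The cost of replacing $\langle G,X\rangle$ by $Z$ gives the first term of $\Xi_d^\circ$. The fluctuation of the conditional law of $Z$ given $G$ gives the second.

**Proposition 1.** *For every $d\ge1$ and $\mu\in\mathcal P_2(\mathbb R^d)$, we have $D(\mu)^2\le9\,\Xi_d^\circ(\mu)$.*

### 3.2 Error of the approximate Sliced-Wasserstein distance

The main theorem follows by the triangle inequality, as in [4].

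**Theorem 1.** *For every $d\ge1$ and $\mu,\nu\in\mathcal P_2(\mathbb R^d)$,*
$$
\big|\mathbf{SW}_2(\mu,\nu)-\mathbf W_2(\mathrm N_\mu,\mathrm N_\nu)\big|
\le D(\mu)+D(\nu)
\le3\sqrt2\,\big(\Xi_d^\circ(\mu)+\Xi_d^\circ(\nu)\big)^{1/2}. \tag{2}
$$

Since $\Xi_d^\circ\le\Xi_d$, this contains [4, Theorem 1], with universal constant $C=3\sqrt2$.

### 3.3 Rates under weak dependence

We use the dependence condition of [4, Definition 1].

**Definition 1.** A sequence $(A_j)_{j\ge1}$ of centered, identically distributed real random variables with finite fourth moment is *fourth-order weakly dependent* if there are $K\ge0$ and a nonincreasing summable sequence $\rho(n)\ge0$ such that, for all $i,j$,
$$
|\mathrm{Cov}(A_i,A_j)|\le K\rho(|i-j|),\qquad|\mathrm{Cov}(A_i^2,A_j^2)|\le K\rho(|i-j|).
$$

Given two such sequences, let $\mu_d,\nu_d$ be the laws of their first $d$ terms. Let $e_d$ be the left-hand side of (2) for $\mu_d,\nu_d$. Theorem 1 recovers the rate in [4, Corollary 1].

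**Corollary 1.** *There is a constant $C$, depending on the two sequences but not on $d$, such that $e_d\le Cd^{-1/8}$.*

The experiments in [4] led its authors to suggest that this rate is not sharp. A change in the choice of $Y$ in (1) confirms this. The next result plays no part in the proof of Theorem 1.

**Proposition 2.** *There is a constant $C$, depending on the two sequences but not on $d$, such that $e_d\le C(\log d/d)^{1/2}$ for all $d\ge2$. For some pair of fourth-order weakly dependent sequences, $e_d\ge\frac15d^{-1/2}$ for all $d\ge2$.*

## 4 Conclusion

The error bound for the Gaussian approximation of SW follows from the coupling (1) and two classical calculus facts. The same approach determines the optimal power of $d$ under weak dependence, although we do not know whether a logarithmic factor is needed. Our argument uses distribution functions, so it is specific to one-dimensional projections, which are the only ones that SW involves. It does not replace the results of [5] on relative entropy or on projections of higher rank.

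## A Two classical facts

**Lemma S1** (Ebralidze). *If $Q\in\mathcal P_2(\mathbb R)$ has distribution function $F$, then*
$$
\mathbf W_2^2(Q,\mathrm N)\le4\int_{\mathbb R}|t|\,|F(t)-\Phi(t)|\,\mathrm dt.
$$

*Proof.* An interval $I$ of length $\ell$ satisfies $\ell^2\le4\int_I|t|\,\mathrm dt$, because the integral is smallest when $I$ is centered at $0$. Apply this to the interval between the quantiles $F^{-1}(U)\sim Q$ and $\Phi^{-1}(U)\sim\mathrm N$, where $U$ is uniform on $(0,1)$, and take expectations. The probability that exactly one of the two quantiles is at most $t$ equals $|F(t)-\Phi(t)|$. ∎

**Lemma S2** (Plackett). *Let $(S,T)$ be a centered Gaussian pair with unit variances and correlation $r\in[-1,1]$. Set $\Gamma_t(r)=\mathbb P(S\le t,\,T\le t)-\Phi(t)^2$. Then*
$$
\Gamma_t(r)=\int_0^r\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,\mathrm ds,
\qquad\text{and hence}\qquad
|\Gamma_t(r)|\le\frac{|r|}4\,e^{-t^2/2}.
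$$

*Proof.* For $|r|<1$, the density $p_r(x,y)$ of the pair satisfies $\partial_rp_r=\partial_x\partial_yp_r$, since both operations multiply its Fourier transform $e^{-(u^2+2ruv+v^2)/2}$ by $-uv$. Integrating over $(-\infty,t]^2$ gives $\Gamma_t'(r)=p_r(t,t)$, which is the stated integrand. Also $\Gamma_t(0)=0$, and the cases $r=\pm1$ follow by continuity. For the bound, use $1+s\le2$ and $\arcsin|r|\le\pi|r|/2$. ∎

## B Postponed proofs for Section 3

### B.1 Proof of Proposition 1

The case $\mathtt m_2(\mu)=0$ is trivial. Otherwise let $X=V/\mathtt m_2(\mu)^{1/2}$ with $V\sim\mu$, let $X'$ be an independent copy of $X$, and set
$$
a=\mathbb E\big|\|X\|^2-1\big|=\frac{\alpha(\mu)}{\mathtt m_2(\mu)},\qquad
b=\mathbb E|\langle X,X'\rangle|=\frac{\beta_1(\mu)}{\mathtt m_2(\mu)}.
$$
Take $G,\varepsilon,Y,Z$ as in (1). Let $P_G$ and $Q_G$ be the conditional laws of $\langle G,X\rangle$ and $Z$ given $G$, and let $F_G$ be the distribution function of $Q_G$. Since $d^{-1/2}G\sim\gamma_d$, scaling gives
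$$
D(\mu)^2=d^{-1}\mathtt m_2(\mu)\;\mathbb E\,\mathbf W_2^2(P_G,\mathrm N). \tag{S1}
$$

**The coupling.** Given $G$, the pair $(\langle G,X\rangle,Z)$ is a coupling of $P_G$ and $Q_G$. Hence
$$
\mathbb E\,\mathbf W_2^2(P_G,Q_G)\le\mathbb E(\langle G,X\rangle-Z)^2=\mathbb E\big[\|X-Y\|^2+1-\|Y\|^2\big]. \tag{S2}
$$
The last bracket equals $1-\|X\|^2$ if $\|X\|\le1$, and $(\|X\|-1)^2\le\|X\|^2-1$ otherwise. So (S2) is at most $a$.

**The variance.** Define $Y',Z'$ by (1) from the same $G$ and a copy $(X',\varepsilon')$ of $(X,\varepsilon)$ independent of $(X,\varepsilon,G)$. Given $(X,X')$, the pair $(Z,Z')$ is centered Gaussian with unit variances and correlation $R=\langle Y,Y'\rangle$. Given $G$, the variables $Z,Z'$ are independent with law $Q_G$. Thus $\mathbb EF_G(t)=\Phi(t)$ and $\mathbb E[F_G(t)^2]=\mathbb P(Z\le t,\,Z'\le t)$, so that
$$
\mathbb E\big(F_G(t)-\Phi(t)\big)^2=\mathbb E\,\Gamma_t(R). \tag{S3}
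$$
Since $|R|\le|\langle X,X'\rangle|$, Lemma S2 bounds this by $\frac b4e^{-t^2/2}$.

**The integral.** By Lemma S1 and the Cauchy–Schwarz inequality,
$$
\mathbb E\,\mathbf W_2^2(Q_G,\mathrm N)\le4\int_{\mathbb R}|t|\,\frac{\sqrt b}2\,e^{-t^2/4}\,\mathrm dt=8\sqrt b.
$$
The triangle inequality and $(x+y)^2\le9x^2+\frac98y^2$ now give $\mathbb E\,\mathbf W_2^2(P_G,\mathrm N)\le9(a+\sqrt b)$. By (S1), this is the claim. ∎

### B.2 Proof of Theorem 1

Let $h(\theta)=\mathbf W_2(\theta^\star_\sharp\mu,\theta^\star_\sharp\nu)$, so that $h(r\theta)=rh(\theta)$ for $r>0$. Under $\gamma_d$, the direction $\theta/\|\theta\|$ is uniform and independent of $\|\theta\|$, and $\mathbb E\|\theta\|^2=1$. Hence $\mathbf{SW}_2(\mu,\nu)=\|h\|_{L^2(\gamma_d)}$. For every $\theta$, the triangle inequality gives
$$
|h(\theta)-\mathbf W_2(\mathrm N_\mu,\mathrm N_\nu)|\le\mathbf W_2(\theta^\star_\sharp\mu,\mathrm N_\mu)+\mathbf W_2(\theta^\star_\sharp\nu,\mathrm N_\nu).
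$$
Taking norms in $L^2(\gamma_d)$ yields the first inequality in (2). The second follows from Proposition 1 and $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. ∎

### B.3 Proof of Corollary 1

Let $V=(A_1,\dots,A_d)\sim\mu_d$ and $\kappa=K\sum_{n\ge0}\rho(n)$. Summing the bounds in Definition 1 gives
$$
\mathtt m_2(\mu_d)\le\kappa d,\qquad
\mathrm{Var}\,\|V\|^2\le2\kappa d,\qquad
\beta_2(\mu_d)^2=\sum_{i,j\le d}\mathrm{Cov}(A_i,A_j)^2\le2\kappa^2d. \tag{S4}
$$
Since $\alpha(\mu_d)^2\le\mathrm{Var}\,\|V\|^2$ and $\beta_1\le\beta_2$, we get $\Xi_d^\circ(\mu_d)\le(2\kappa/d)^{1/2}+\kappa(2/d)^{1/4}$. The same reasoning applies to $\nu_d$, and Theorem 1 gives the result. ∎

### B.4 Proof of Proposition 2

We replace Lemma S1 with a one-dimensional case of an inequality of Peyre [16]. Combining this inequality with Gaussian smoothing is a known method in optimal matching; see [17].

**Lemma S3.** *If $Q\in\mathcal P_2(\mathbb R)$ has distribution function $F$ and a positive continuous density, then*
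$$
\mathbf W_2^2(Q,\mathrm N)\le4\int_{\mathbb R}\frac{(F(t)-\Phi(t))^2}{\varphi(t)}\,\mathrm dt.
$$

*Proof.* For $s\in[0,1]$, the distribution function $F_s=(1-s)\Phi+sF$ has a positive continuous density $f_s\ge(1-s)\varphi$. Its inverse $q_s$ satisfies $\partial_sq_s=-\{(F-\Phi)/f_s\}\circ q_s$. Substituting $u=F_s(t)$ gives, for $s<1$,
$$
\int_0^1(\partial_sq_s(u))^2\,\mathrm du=\int_{\mathbb R}\frac{(F-\Phi)^2}{f_s}\le\frac1{1-s}\int_{\mathbb R}\frac{(F-\Phi)^2}{\varphi}.
$$
Finally, $\mathbf W_2(Q,\mathrm N)\le\|q_1-q_0\|_{L^2(0,1)}\le\int_0^1\|\partial_sq_s\|_{L^2(0,1)}\,\mathrm ds$, and $\int_0^1(1-s)^{-1/2}\,\mathrm ds=2$. ∎

**Upper bound.** By (2), it suffices to show that $D(\mu_d)^2=O(\log d/d)$. The quantity $d^{-1}\mathtt m_2(\mu_d)=\mathbb EA_1^2$ does not depend on $d$, and we may assume that it is positive. Define $X$ as in B.1 and set $\Delta=|\|X\|^2-1|$. Then $\mathbb EX=0$, and (S4) gives $\mathbb E\Delta^2=O(1/d)$ and $\mathbb E\langle X,X'\rangle^2=O(1/d)$. In (1), take instead
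$$
Y=(1-1/d)\,\widetilde X,\qquad\widetilde X=\frac X{\max(1/2,\|X\|)}.
$$
Formulas (S2) and (S3) remain valid, since they use only that $Y$ is a function of $X$ with $\|Y\|\le1$.

If $\|X\|\ge1/2$, then $\|X-\widetilde X\|\le\Delta$ and $\|\widetilde X\|=1$. Otherwise $\Delta\ge3/4$ and $\|X-\widetilde X\|\le1/2$. In both cases $\|X-\widetilde X\|\le\Delta$ and $1-\|\widetilde X\|^2\le2\Delta^2$. For $d\ge2$, the right-hand side $c$ of (S2) therefore satisfies
$$
c\le(2\,\mathbb E\Delta^2+2/d^2)+(2\,\mathbb E\Delta^2+2/d)=O(1/d).
$$

The law $Q_G$ is a mixture of Gaussians with variances at least $1/d$, so Lemma S3 applies. For $|s|<1$, a Gaussian integration gives
$$
\int_{\mathbb R}\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,\frac{\mathrm dt}{\varphi(t)}=\frac1{1-s}.
$$
Since $|R|\le1-1/d$, we may combine this with (S3) and Lemma S2 by Fubini's theorem:
$$
\mathbb E\,\mathbf W_2^2(Q_G,\mathrm N)\le4\,\mathbb E[-\log(1-R)]\le4\,\mathbb ER+4(1+\log d)\,\mathbb ER^2.
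$$
The last step uses the power series of the logarithm and the bound $\sum_{k\ge0}|R|^k/(k+2)\le1-\log(1-|R|)$. Moreover,
$$
\mathbb ER=\|\mathbb EY\|^2=\|\mathbb E(Y-X)\|^2\le c,\qquad
\mathbb ER^2\le16\,\mathbb E\langle X,X'\rangle^2=O(1/d).
$$
The triangle inequality and (S1) give $D(\mu_d)^2=O(\log d/d)$.

**Lower bound.** Let $(A_j)$ be independent standard Gaussian variables, and let $B_j=(A_j+A_{j+1})/\sqrt2$. Both sequences satisfy Definition 1 and have unit variances, so $e_d=\mathbf{SW}_2(\mu_d,\nu_d)$. For a unit vector $\theta$, the two projected laws are $\mathrm N(0,1)$ and $\mathrm N(0,1+T)$, where $T=\sum_{j<d}\theta_j\theta_{j+1}\in[-1,1]$. Their squared distance is $(\sqrt{1+T}-1)^2\ge T^2/6$. Under $\sigma$, the cross terms in $T^2$ have mean zero by symmetry, and $\int\theta_1^2\theta_2^2\,\mathrm d\sigma=1/(d(d+2))$. Hence, for $d\ge2$,
$$
e_d^2\ge\frac{d-1}{6d(d+2)}\ge\frac1{24d}.\qquad∎
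$$
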